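# The optimal size of a distortion-free intermediate sample for determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an $n\times d$ matrix $X$, one can sample exactly from its determinantal point process (DPP) by proposing an i.i.d. sequence of rescaled rows, accepting or rejecting it, and running a DPP on the accepted sequence. The best known method of this kind proposes $O(s^2)$ rows, where $s$ is the expected size of the output. We determine how far this can be improved, over all proposal probabilities and all acceptance rules. (1) If the length of the sequence is Poisson or fixed, as in the existing algorithms, then $\Omega(s^2/\log s)$ rows are needed in the worst case. (2) If the length may have any distribution, then the optimal number of rows is $\Theta(s^{3/2}\log s)$, logarithm included. The upper bound comes from a new intermediate distribution, obtained by thinning a regularized DPP until a stopping time, and it is attained by an efficient algorithm. The lower bound comes from a signed test function built by truncated analytic continuation.

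## 1 Introduction

For $X\in\mathbb R^{n\times d}$ with non-zero rows $x_i^\top$, the determinantal point process $\mathrm{DPP}(X)$ is the distribution over subsets $S\subseteq[n]$ given by
$$\Pr(S)=\frac{\det(X_SX_S^\top)}{\det(I+X^\top X)}.$$
Let $s=\mathbb E|S|\le d$. Dereziński (2019) showed that, after preprocessing, a DPP can be sampled in time independent of $n$. His method, *distortion-free intermediate sampling*, has three steps:
$$\underbrace{\sigma_1,\dots,\sigma_K\overset{\text{i.i.d.}}{\sim}p}_{\text{proposal}}\quad\longrightarrow\quad\text{accept or reject }\sigma\quad\longrightarrow\quad\underbrace{\tilde S\sim \mathrm{DPP}(\tilde X_\sigma)}_{\text{downsampling}}.$$
Here $\tilde X$ is $X$ with importance weights on its rows, and the output is $\sigma_{\tilde S}=\{\sigma_i\}_{i\in\tilde S}$. The length $K$ is Poisson, and the acceptance rule turns $\sigma$ into a *regularized* DPP (R-DPP), for which downsampling introduces no error.

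The cost of every step is governed by the number of proposed rows. This was $O(ds)$ in the original algorithm, and Dereziński, Calandriello and Valko (2019) reduced it to $O(s^2)$. However, the R-DPP is only one of many distortion-free intermediate distributions. We ask how much can be gained by using a different one, and show:

1. With a Poisson or fixed length $K$, every choice of $p$ and of the acceptance rule needs $\Omega(s^2/\log s)$ rows on some matrix.
2. With $K$ drawn from a mixture over $O(\log s)$ scales, $O(s^{3/2}\log s)$ rows suffice for every matrix.
3. With any distribution of $K$, $\Omega(s^{3/2}\log s)$ rows are needed on some matrix.

Thus the R-DPP is nearly optimal for a Poisson length, but the Poisson length itself costs a factor of almost $\sqrt s$.

Here is the intuition for the rate. Write the likelihood ratio between an R-DPP and an i.i.d. sample, both of length about $ts$, as $\exp(\kappa s/t^2)$. Exact rejection sampling must accommodate the rare sequences with $\kappa$ of order $t$, which forces $t\approx s$. We instead delete about half of the rows of such a sequence and treat it at the next smaller scale. When a sample is doubled, $\kappa$ rises by $\Delta$ with probability roughly $\exp(-\Delta^2s/t^2)$, and this offsets the likelihood ratio once $\Delta\approx\sqrt\kappa$. Over $\log s$ doublings, the threshold for $\kappa$ therefore grows to $\log^2 s$. The largest scale needs $\kappa s/t^2=O(1)$, which gives $t\approx\sqrt s\log s$.

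Section 2 reviews earlier work, and Section 3 states the theorems and the algorithm. Section 4 introduces stopped R-DPPs, Sections 5 and 6 analyze the algorithm, and Section 7 proves the lower bounds. Three lemmas are proved in the appendices.

## 2 Background and related work

**Exact intermediate sampling.** The three-step scheme originates with Dereziński, Warmuth and Hsu (2018). They used it for volume sampling $\mathrm{VS}(X)$, where $\Pr(S)\propto\det(X_S)^2$ for $|S|=d$. Table 1 lists the known bounds. We know of no earlier subquadratic sampler of this form, and of no lower bound beyond the coupon collector bound $\Omega(s\log s)$.

| | length $K$ | proposed rows |
|---|---|---|
| Dereziński, Warmuth and Hsu (2018), $s=d$ | fixed | $O(d^2)$ |
| Dereziński (2019) | Poisson | $O(ds)$ |
| Dereziński, Calandriello and Valko (2019) | Poisson | $O(s^2)$ |
| **this paper** | fixed or Poisson | $\Omega(s^2/\log s)$ |
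| **this paper** | arbitrary | $\Theta(s^{3/2}\log s)$ |

*Table 1: Worst-case expected number of proposed rows per exact sample.*

**Approximate intermediate sampling.** The exponent $3/2$ is familiar from the concentration of determinants. Building on Janson (1994), Durfee, Peebles, Peng and Rao (2017) showed that about $d^{3/2}$ sampled edges approximately preserve the number and the distribution of spanning trees of a $d$-vertex graph. Concentration does not give an exact sampler, because it discards the rare sequences. Anari and Dereziński (2020) replaced rejection by a Markov chain, and Anari, Liu and Vuong (2022) showed that polylogarithmically many rounds of size $\tilde O(s)$ then give an approximate sample.

**Sequential sampling.** A projection DPP can be sampled exactly from $O(s\log s)$ i.i.d. rows by accepting them one at a time (Dereziński, Clarkson, Mahoney and Warmuth, 2019; Barthelmé, Tremblay and Amblard, 2023). Our results concern the exact reduction to a single call of a DPP sampler, and we do not claim a new record for DPP sampling time. Our lower bound separates this reduction by a polynomial factor from both sequential sampling and Markov chains.

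## 3 Main result

**Definition 1.** An *intermediate sampler* for $X$ consists of a distribution $p$ on $[n]$ with all $p_i>0$, a random pair $(K,\alpha)\in\mathbb Z_{\ge0}\times(0,\infty)$, and a function $a(\sigma,\alpha)\in[0,1]$. All three may depend on $X$ arbitrarily.

In each iteration, the sampler draws $(K,\alpha)$, draws $\sigma_1,\dots,\sigma_K$ i.i.d. from $p$, and accepts with probability $a(\sigma,\alpha)$. On acceptance it returns $\sigma_{\tilde S}$, where $\tilde S\sim\mathrm{DPP}(\tilde X_\sigma)$ and $\tilde X$ has rows $x_i^\top/\sqrt{\alpha p_i}$.

The sampler is *distortion-free* if $\Pr(\mathit{Acc})>0$ and the output has distribution $\mathrm{DPP}(X)$. Its *cost* is $\mathbb E[K]/\Pr(\mathit{Acc})$, the expected total number of proposed rows.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line and are not optimized.

**Theorem 1.** *For every sufficiently large even $d$ and every multiple $n$ of $2d$, there is $X\in\mathbb R^{n\times d}$ with $s\ge d-\frac12$ such that:*

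1. *every distortion-free intermediate sampler for $X$ has cost at least $c\,d^{3/2}\ln d$;*
2. *if $K$ is Poisson or deterministic, the cost is at least $c\,d^2/\ln d$.*

To describe the matching algorithm, let $A=X^\top X$ and let $l_i=x_i^\top(I+A)^{-1}x_i$ be the ridge leverage scores, which sum to $s$. We represent a sequence $\sigma$ by its vector of counts $N\in\mathbb Z_{\geq 0}^n$ and write $|N|=\sum_iN_i$. Assume $s\geq2$ and set
$$t_j=2^{j+3},\qquad \kappa_j=700j^2,\qquad z_j=\kappa_js/t_j^2,\qquad J=\min\{j\ge1:z_j\le1\}.$$
Let $\pi_j\propto2^j$ be a distribution on $\{1,\dots,J\}$, and define
$$L_t(N)=e^s\Big(1-\frac1t\Big)^{|N|}\frac{\det\big(I+\sum_i\frac{N_i}{(t-1)l_i}x_ix_i^\top\big)}{\det(I+A)},\qquad R_j(N)=\frac{2L_{t_j}(N)}{1+2^{|N|}e^{-t_js}}.$$
The algorithm also uses probabilities $h_j(N)$ defined in Section 4, and sets $\mathcal E_j$ of *exceptional* count vectors and an absolute constant $C_*$ defined in Section 5.

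> **Algorithm 1: Multi-scale intermediate sampling**
>
> 1. **repeat**
> 2. $\quad$ sample $j\sim\pi$ and set $\alpha=(t_j-1)s$
> 3. $\quad$ sample $K$ from $\mathrm{Poisson}(t_js)$ or $\mathrm{Poisson}(2t_js)$, each with probability $\frac12$
> 4. $\quad$ sample $\sigma_1,\dots,\sigma_K$ i.i.d. from $p=l/s$, with counts $N$
> 5. $\quad$ sample $\mathit{Acc}\sim\mathrm{Bernoulli}\big(\mathbf 1_{[N\notin\mathcal E_j]}\,R_j(N)h_j(N)/(C_*\pi_j)\big)$
> 6. **until** $\mathit{Acc}=\text{true}$
> 7. **return** $\sigma_{\tilde S}$, where $\tilde S\sim\mathrm{DPP}(\tilde X_\sigma)$

**Theorem 2.** *For every $X\in\mathbb R^{n\times d}$ with $n\geq d$ and $s\ge2$:*

1. *Algorithm 1 is distortion-free, and each iteration accepts with probability $1/C_*$;*
2. *its cost is $O(s^{3/2}\log s)$, even if we also count the auxiliary rows drawn to implement line 5;*
3. *after $O(nd^2)$ preprocessing, it runs in expected time $O(d^2s^{3/2}\log s+d^3\log^2s)$.*

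Running times assume exact real arithmetic, with a $d\times d$ eigendecomposition costing $O(d^3)$. We use exact leverage scores and do not attempt to speed up the preprocessing.

### Application: volume sampling

Both theorems remain true, with $s=d$, when $\mathrm{VS}$ replaces $\mathrm{DPP}$ as the target and in the downsampling step. The proof of Theorem 1 uses only outputs of size $d$. The proof of Theorem 2 goes through with $A$ in place of $I+A$ and with the identity removed from the numerator of $L_t$. So the optimal cost of intermediate volume sampling is $\Theta(d^{3/2}\log d)$, and the fixed length $O(d^2)$ of Dereziński, Warmuth and Hsu (2018) is within a factor $O(\log d)$ of the best fixed length. We do not know whether the logarithm in part 2 of Theorem 1 can be removed.

## 4 Stopped regularized determinantal point processes

Draw $S\sim\mathrm{DPP}(X)$ and let $N_1$ be its indicator vector. From time $t=1$ on, let copies of each row $i$ arrive as independent Poisson processes of rate $l_i$, and let $N_t$ be the count vector at time $t$. Write $\mathrm{Poi}_t$ for the distribution of independent $\mathrm{Poisson}(tl_i)$ counts. Write $\mathrm{Down}_t(\cdot\mid N)$ for the distribution of $\sigma_{\tilde S}$ when $\sigma$ has counts $N$, $p=l/s$ and $\alpha=(t-1)s$.

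**Lemma 3.** *For $t>1$, we have $\Pr(S=S_0,\,N_t=N)=\mathrm{Poi}_t(N)\,L_t(N)\,\mathrm{Down}_t(S_0\mid N)$.*

The lemma says that $N_t$ is an R-DPP, and it restates the composition theorem of Dereziński (2019). Such decompositions into a DPP and independent noise appear in Dereziński, Warmuth and Hsu (2019) and Dereziński, Liang and Mahoney (2020).

**Proof.** The left side equals
$$\frac{\det(X_{S_0}X_{S_0}^\top)}{\det(I+A)}\,\mathrm{Poi}_{t-1}(N-\mathbf 1_{S_0})=\frac{\mathrm{Poi}_{t-1}(N)}{\det(I+A)}\cdot\det(X_{S_0}X_{S_0}^\top)\prod_{i\in S_0}\frac{N_i}{(t-1)l_i}.$$
There are $\prod_{i\in S_0}N_i$ ways to locate $S_0$ in $\sigma$, so the expression after the dot is $\det(I+\tilde X_\sigma^\top\tilde X_\sigma)\,\mathrm{Down}_t(S_0\mid N)$. Finally, $\mathrm{Poi}_{t-1}(N)=e^s(1-1/t)^{|N|}\mathrm{Poi}_t(N)$. ∎

We now run this process backwards, deleting rows until the sample is no longer exceptional. The idea resembles the filling scheme for Markov processes (see Rost, 1971).

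**Definition 2.** Let $\mathcal E_1,\dots,\mathcal E_J$ be sets of count vectors with $\mathcal E_1=\emptyset$. The *stopped R-DPP* is the pair $(j^*,N_{t_{j^*}})$, where $j^*$ is the largest $j\le J$ with $N_{t_j}\notin\mathcal E_j$.

Let $h_j(N)$ be the probability that the arrival process, started from $N$ at time $t_j$, lies in $\mathcal E_k$ at time $t_k$ for every $k\in\{j+1,\dots,J\}$. In particular, $h_J=1$.

**Theorem 4.** *The stopped R-DPP has distribution*
$$\Pr(j^*=j,\,N_{t_j}=N)=\mathbf 1_{[N\notin\mathcal E_j]}\,\mathrm{Poi}_{t_j}(N)\,L_{t_j}(N)\,h_j(N).\tag{1}$$
*Downsampling it with $\alpha=(t_{j^*}-1)s$ gives exactly $\mathrm{DPP}(X)$.*

**Proof.** Arrivals after time $t_j$ are independent of $(S,N_{t_j})$. By Lemma 3, $\Pr(S=S_0,\,j^*=j,\,N_{t_j}=N)$ is therefore the right side of (1) times $\mathrm{Down}_{t_j}(S_0\mid N)$. Summing over $S_0$ gives (1). Summing over $(j,N)$ shows that the downsampled set is distributed as $S$. ∎

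## 5 Correctness of Algorithm 1

We must choose the sets $\mathcal E_j$ so that (1) has bounded density with respect to the proposal. Define
$$u_i=\frac{(I+A)^{-1/2}x_i}{\sqrt{l_i}},\qquad H=\sum_il_iu_iu_i^\top=A(I+A)^{-1}.$$
The $u_i$ are unit vectors, $0\preceq H\preceq I$ and $\operatorname{tr}H=s$. For $T\ge\max\{t,4\}$, put $\epsilon=1/(T-1)$ and
$$B_{t,T}(N)=I-\frac tTH+\epsilon\sum_iN_iu_iu_i^\top,\qquad \Phi_{t,T}(N)=\big(\epsilon-\ln(1+\epsilon)\big)|N|-\operatorname{tr}\psi\big(B_{t,T}(N)\big),$$
where $\psi$ is the non-negative, continuously differentiable function
$$\psi(x)=\begin{cases}x-1-\ln x,&x\ge\frac12,\\ \ln2-x,&x<\frac12.\end{cases}$$
The potential $\Phi_{t,T}$ serves as a forecast, made at time $t$, of $\ln L_T(N_T)$.

**Lemma 5.** *For all $N$ and $T\geq t\geq4$, we have $\Phi_{t,T}(N)\le|N|/T^2$ and $\ln L_t(N)\le\min\{s,\Phi_{t,t}(N)\}$.*

**Proof.** The first claim follows from $\psi\geq0$ and $\epsilon-\ln(1+\epsilon)\le\epsilon^2/2\le1/T^2$.

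For the second, take $T=t$ and $B=B_{t,t}(N)$, so that $L_t(N)=e^s(1+\epsilon)^{-|N|}\det B$. Sylvester's identity and Hadamard's inequality give $\det B\le\det(I+\epsilon\sum_i N_iu_iu_i^\top)\le(1+\epsilon)^{|N|}$, so $L_t\le e^s$. Since $\psi(x)\le x-1-\ln x$, we also have
$$\ln\det B\le\operatorname{tr}(B-I)-\operatorname{tr}\psi(B)=\epsilon|N|-s-\operatorname{tr}\psi(B).\qquad∎$$

The key estimate says that the forecast rarely improves when the sample is doubled, even from an atypical starting point. It is proved in Appendix A.

**Lemma 6.** *Let $T\ge2t$, $1\le\eta\le t/5$ and $\kappa'\geq\kappa\ge0$. Start the arrival process at time $t$ from any $N$ with $\Phi_{t,T}(N)\le\kappa s/T^2$. Then*
$$\Pr\Big(|N_{2t}|\le6ts,\ \ \Phi_{2t,T}(N_{2t})>\frac{\kappa's}{T^2}\Big)\le13\exp\Big(-\frac s{t^2}\big(\eta(\kappa'-\kappa)-336\eta^2\big)\Big).$$

We define the exceptional sets by
$$\mathcal E_j=\Big\{N:\ |N|\le3t_js\ \text{ and }\ \Phi_{t_j,t_k}(N)>\kappa_js/t_k^2\ \text{ for some }k\in\{j,\dots,J\}\Big\}.$$
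Since $3t_1<\kappa_1$, Lemma 5 gives $\mathcal E_1=\emptyset$. We also need two facts about the scales:
$$t_J=O(\sqrt s\log s),\qquad z_j\ge2^{J-j}/5\quad\text{for }j<J.\tag{2}$$
Both follow from $z_{J-1}>1$ (note that $z_1>1$). For the first, this inequality gives $2^{J-1}<4(J-1)\sqrt s$. For the second, use $j^22^{-j}\ge\frac49k^22^{-k}$ for $1\leq j\le k$.

**Lemma 7.** *There is an absolute constant $C_*$ such that the Bernoulli parameter in line 5 is always at most $\frac12$.*

**Proof.** Since $\pi_j\ge2^{j-J-1}$, it suffices to show $R_j(N)h_j(N)\le C2^{j-J}$ for $N\notin\mathcal E_j$.

If $|N|>3t_js$, then $2^{|N|}e^{-t_js}\ge e^{t_js}$. Lemma 5 and (2) give $R_j(N)\le2e^{s-t_js}\le2e^{-15s}\le C2^{-J}$.

Otherwise $\Phi_{t_j,t_k}(N)\le\kappa_js/t_k^2$ for every $k\in\{j,\dots,J\}$. Taking $k=j$ gives $R_j(N)\le2e^{z_j}$, which settles the case $j=J$. For $j<J$, apply Lemma 6 with $t=t_j$, $\eta=2j$ and each $T=t_k$, $k>j$. Since
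$$\eta(\kappa_{j+1}-\kappa_j)-336\eta^2\ge2800j^2-1344j^2\ge2\kappa_j,$$
a union bound shows that, for the process started from $N$,
$$h_j(N)\le\Pr(N_{t_{j+1}}\in\mathcal E_{j+1})\le13(J-j)e^{-2z_j}.\tag{3}$$
By (2), $R_j(N)h_j(N)\le26(J-j)\exp(-2^{J-j}/5)\le C2^{j-J}$. ∎

**Proof of Theorem 2, part 1.** Lines 2–4 propose $(j,N)$ with probability
$$\pi_j\,\frac{\mathrm{Poi}_{t_j}(N)+\mathrm{Poi}_{2t_j}(N)}2=\pi_j\,\mathrm{Poi}_{t_j}(N)\,\frac{1+2^{|N|}e^{-t_js}}2.$$
Multiplying by the acceptance probability, which is valid by Lemma 7, gives $1/C_*$ times the distribution (1). Hence $\Pr(\mathit{Acc})=1/C_*$ and the accepted pair is a stopped R-DPP. Now apply Theorem 4. ∎

## 6 Efficiency of rejection sampling

By (2), the cost is at most $\frac32C_*t_Js=O(s^{3/2}\log s)$. It remains to implement line 5, which we do without computing $h_j(N)$. We can flip a coin with bias $h_j(N)$ by simulating the arrivals and stopping at the first level that is not exceptional. The following Bernoulli factory then rescales the bias.

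**Lemma 8 (Huber, 2016, Theorem 1 with $\epsilon=\frac12$).** *Given $\gamma>1$ and a coin of unknown bias $h\le1/(2\gamma)$, one can sample $\mathrm{Bernoulli}(\gamma h)$ using at most $19\gamma$ flips in expectation.*

For $\gamma\le1$ the same bound holds trivially: flip the coin with probability $\gamma$, and otherwise return false.

**Proof of Theorem 2, parts 2 and 3.** In time $O(nd^2)$ we compute $H$, the vectors $u_i$ and an alias table for $l/s$. After that, each drawn row takes time $O(d^2)$ to process, and testing membership in $\mathcal E_j$ takes $J-j+1$ eigendecompositions.

For $N\notin\mathcal E_j$, apply Lemma 8 with $\gamma=R_j(N)/(C_*\pi_j)$. By Lemma 3, $R_j$ is the density of $N_{t_j}$ with respect to the level-$j$ proposal, so its mean is 1. Level $j$ is chosen with probability $\pi_j$, so it contributes at most $19/C_*$ expected flips per iteration.

A flip at level $j$ draws $t_js$ rows in expectation and performs $J-j$ eigendecompositions to examine level $j+1$. By (2) and (3), it continues further with probability $O(2^{j-J})$. In that case it draws at most $t_Js$ more rows in expectation and performs $O((J-j)^2)$ more eigendecompositions. So an average flip uses $O(t_js)$ rows and $O(J)$ eigendecompositions.

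By Wald's identity and summation over $j$, an iteration uses $O(t_Js)$ rows and $O(J^2)$ eigendecompositions in expectation. The expected number of iterations is $C_*$. Line 7 takes time $O(Kd^2+d^3)$ with the algorithm of Hough et al. (2006). ∎

## 7 Lower bounds

### 7.1 The hard matrix

Split $\mathbb R^d$ into $b=d/2$ orthogonal planes, called *blocks*. In each plane take the four directions
$$v_1=(1,0),\quad v_2=(0,1),\quad v_3=\tfrac1{\sqrt2}(1,1),\quad v_4=\tfrac1{\sqrt2}(1,-1).$$
Let $X$ contain $\nu=n/(2d)$ copies of each, scaled by $\sqrt{d/\nu}$. Then $X^\top X=2dI$, so $s\ge d-\frac12$ and $\Pr(|S|=d)=(1+\frac1{2d})^{-d}\ge\frac12$.

Let $\mu=\mathrm{VS}(X)$, which is the distribution of $S$ given $|S|=d$. Under $\mu$, each block independently contributes two non-parallel rows. Let $\rho_\beta(S)=1$ if the two rows in block $\beta$ are orthogonal, and $\rho_\beta(S)=-1$ otherwise. Two pairs of directions have squared determinant $1$ and four have $\frac12$, so $\mu(\rho_\beta)=0$, where $\mu(f)$ denotes the integral of $f$.

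Fix a distortion-free sampler. Given counts $N$, and given that the output has size $d$, the output has distribution proportional to $\det(X_S)^2\prod_{i\in S}N_i/p_i$. This distribution does not depend on $\alpha$, and it is a product of measures $\mu_{N,\beta}$ over the blocks. We set $\mu_{N,\beta}=0$ if the proposed rows do not span block $\beta$. Let $\mathbb E_r$ denote expectation over independent counts $N_i\sim\mathrm{Poisson}(rp_i)$.

The next lemma is a form of weak linear programming duality. It removes the acceptance rule from the problem.

**Lemma 9.** *Let $f$ be a real function with $\mu(f)=1$ that depends only on a set $\mathcal B$ of blocks of total $p$-mass at most $\frac12$. Let $F(N)=(\bigotimes_{\beta\in\mathcal B}\mu_{N,\beta})(f)$. Then*
$$\Pr(\mathit{Acc})\le8\sum_{k\ge d}\Pr(K=k)\,\mathbb E_k|F|.$$
*If $K\sim\mathrm{Poisson}(r)$, then also $\Pr(\mathit{Acc})\le2\,\mathbb E_r|F|$.*

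**Proof.** Extend $f$ by zero to sets of size less than $d$. Since the sampler is distortion-free,
$$\tfrac12\Pr(\mathit{Acc})\le\mathbb E\big[a(\sigma,\alpha)f(\sigma_{\tilde S})\big]\le\mathbb E\big[\mathbf 1_{[K\ge d]}|F(N)|\big].\tag{4}$$
The second step holds because $\mathbb E[f(\sigma_{\tilde S})\mid\sigma,\alpha]=\Pr(|\tilde S|=d\mid\sigma,\alpha)\,F(N)$. This proves the Poisson case.

Given $K=k$, the counts are independent Poisson variables conditioned to sum to $k$. The total outside $\mathcal B$ has Poisson mean at least $k/2$, and every atom of $\mathrm{Poisson}(x)$ is at most $x^{-1/2}$. Also $\Pr(\mathrm{Poisson}(k)=k)\ge1/(e\sqrt k)$. So conditioning raises the probability of any configuration inside $\mathcal B$ by a factor of at most $e\sqrt2<4$. ∎

### 7.2 Distortion in one block

For a block $\beta$ and $r>0$, put $w_i=1/(\nu rp_i)$. Let $w$ be the largest $w_i$ in the block, attained at row $i_\beta$. Rotation by $45^\circ$ permutes the four lines cyclically, so we may label them so that row $i_\beta$ has direction $v_1$.

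Let $\tau_a\le w$ be the average of $w_i$ over the rows with direction $v_a$. Call the block *balanced* if $\tau_1,\tau_3,\tau_4\ge0.9w$. Neither $i_\beta$ nor this property depends on $r$.

We use two test functions, $2\nu\mathbf 1_{[i_\beta\in S]}$ and $1+\lambda\rho_\beta(S)$, both of mean 1 under $\mu$. Define
$$U_\beta=2\nu\,\mu_{N,\beta}(i_\beta\in S),\qquad Y_\beta=\mu_{N,\beta}(\rho_\beta),$$
and note that $|\mu_{N,\beta}(1+\lambda\rho_\beta)|\le|1+\lambda Y_\beta|$. The following lemma is proved in Appendix B.

**Lemma 10.** *There are absolute constants $c_0,w_0\in(0,1)$ such that, for every $p$, $r$ and block $\beta$:*

- *(a) $\mathbb E_rU_\beta\le1-e^{-4/w}$.*
- *(b) If the block is unbalanced and $w\le w_0$, then $\mathbb E_rU_\beta\le1-w/100$.*
- *(c) If the block is balanced and $w\le w_0$, then $\mathbb E_r|1+\lambda Y_\beta|\le1-xw^2/200$ for every complex $\lambda=x+\mathrm iy$ with $x\ge1$, $y^2\le c_0x$ and $|\lambda|\le c_0/(w\ln\frac1w)$.*

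We take $w_0$ small enough that $c_0/(w\ln\frac1w)\ge1$ for all $w\le w_0$.

Call the $\lfloor b/2\rfloor$ blocks of smallest $p$-mass *light*. Their total mass is at most $\frac12$, and each has mass at most $2/b$. With $\omega_\beta=\max_{i\in\beta}1/(np_i)$, a light block therefore satisfies
$$\omega_\beta\ge\tfrac12,\qquad w=2d\,\omega_\beta/r\ge d/r.\tag{5}$$

**Proof of Theorem 1, part 2.** Let $r=\mathbb E K$. If $r\ge d^2$, there is nothing to prove. If $r\le1$, then (4) with $f=1$ gives $\Pr(\mathit{Acc})\le2\Pr(K\ge d)\le2r/d!$, and we are also done.

Otherwise let $f$ be a product over the light blocks. In balanced blocks with $w\le w_0$, use the factor $1+\lambda\rho_\beta$ with $\lambda=c_0/(w\ln\frac1w)$. In the others, use $2\nu\mathbf 1_{[i_\beta\in S]}$. By (5), $\ln\frac1w\le\ln d$. Lemmas 9 and 10 and the independence of the blocks give
$$\Pr(\mathit{Acc})\le8\exp\Big(-c\min\Big\{d,\ \frac{d^2}{r\ln d}\Big\}\Big).$$
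Since $r\geq1$ and $e^x\ge x$, the cost is at least $\frac18\min\{e^{cd},\,cd^2/\ln d\}$. ∎

### 7.3 One test function for all lengths

For a general $K$, a single $f$ must work at every length. A large $\lambda$ gives a strong bound for long sequences, but it can make $\mathbb E_k|F|$ huge for short ones. We therefore replace evaluation at one $\lambda$ by a linear functional which, at each length, is controlled by the values of $\lambda$ that are admissible there. Let
$$\mathcal P_m=\{\lambda=x+\mathrm iy:\ x\ge1,\ y^2\le c_0x,\ |\lambda|\le c_0\sqrt m\}.$$

**Lemma 11.** *There are absolute constants $m_0\ge1/w_0$ and $C_0$ with the following property. For every sufficiently large integer $q$ there are real numbers $a_0=1,a_1,a_2,\dots$ such that, for every polynomial $g(\lambda)=\sum_kg_k\lambda^k$ with coefficients in a complex Banach space, $\Lambda g=\sum_ka_kg_k$ satisfies:*

- *(a) If $\|g(\lambda)\|\le(1+|\lambda|)^q$ for all $\lambda$, then $\|\Lambda g\|\le e^{C_0q}$.*
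- *(b) If $m\ge m_0$ and $\|g(\lambda)\|\le\exp\big(-\frac{q\operatorname{Re}\lambda}{800m^2}\big)$ on $\mathcal P_m$, then $\|\Lambda g\|\le\dfrac{C_0\,m}{\sqrt q\,\ln q}$.*

The proof is in Appendix C.

**Proof of Theorem 1, part 1.** By Lemma 9, it suffices to find $f$ with $\mathbb E_k|F|\le Ck/(d^{3/2}\ln d)$ for all $k\ge d$. We first dispose of two cases in which the cost is $\Omega(d^2)$.

Suppose at least half of the light blocks are unbalanced, and let $f$ be the product of $2\nu\mathbf 1_{[i_\beta\in S]}$ over those blocks. Lemma 10(a,b) gives $\mathbb E_kU_\beta\le1-c\min\{1,w\}$. By (5), $\mathbb E_k|F|\le e^{-cd^2/k}\le Ck/d^2$ for $k\ge d$.

Suppose next that some $\omega_\beta>d$. Row $i_\beta$ belongs to the output with probability $s/n$, and it must first be proposed. Hence $\Pr(\mathit{Acc})\,s/n\le\mathbb E[K]\,p_{i_\beta}$, and the cost is at least $s\omega_\beta\ge d^2/2$.

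We may now assume that at least $b/5$ light blocks are balanced, and that all of them have $\omega_\beta\in[\frac12,d]$. Since $\sum_{\ell\geq1}1/(2\ell^2)<1$, there is an $\ell$ with $1\le\ell\le2+\log_2d$ such that at least $b/(10\ell^2)$ of these blocks have $\omega_\beta\in[\omega,2\omega)$, where $\omega=2^{\ell-2}$. Set
$$\Gamma=\lceil(C_0+1)e^{8m_0}\rceil,\qquad q=\Big\lfloor\frac b{10\ell^2(\Gamma+1)}\Big\rfloor.$$
For large $d$,
$$\sqrt d\le q\le d\qquad\text{and}\qquad\omega\sqrt q\ge c\sqrt d.\tag{6}$$
Among these blocks choose disjoint sets $\mathcal A$ and $\mathcal R$ of sizes $q$ and $\Gamma q$, and define
$$f(S)=\Lambda\Big(\lambda\mapsto\prod_{\beta\in\mathcal A}\big(1+\lambda\rho_\beta(S)\big)\Big)\cdot\prod_{\beta\in\mathcal R}2\nu\mathbf 1_{[i_\beta\in S]}.$$
Then $\mu(f)=\Lambda1=1$.

Fix $k\ge d$ and put $m=k/(4d\omega)$, so that $\frac1{2m}\le w<\frac1m$ in all the chosen blocks. Regard $g(\lambda)=\prod_{\beta\in\mathcal A}\mu_{N,\beta}(1+\lambda\rho_\beta)$ as a polynomial with coefficients in $L^1$, with norm $\mathbb E_k|\cdot|$. By linearity and independence,
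$$\mathbb E_k|F|=\|\Lambda g\|\prod_{\beta\in\mathcal R}\mathbb E_kU_\beta.$$

If $m\ge m_0$, then Lemma 10(c) applies throughout $\mathcal P_m$, because $\sqrt m\le w^{-1/2}\le1/(w\ln\frac1w)$. It yields the hypothesis of Lemma 11(b). Since $\mathbb E_kU_\beta\le1$, we obtain
$$\mathbb E_k|F|\le\frac{C_0\,m}{\sqrt q\ln q}.\tag{7}$$

If $m<m_0$, then Lemmas 10(a) and 11(a) give
$$\mathbb E_k|F|\le e^{C_0q}\big(1-e^{-8m_0}\big)^{\Gamma q}\le e^{-q}.$$
As $m\ge1/(4d)$ and $q\geq\sqrt d$, (7) holds in this case too when $d$ is large.

By (6), the right side of (7) is at most $Ck/(d^{3/2}\ln d)$. ∎

## Appendix A. Proof of Lemma 6

We bound the drift of $\exp(\lambda\Phi)$ for $\lambda=\eta T^2/t^2\ge1$. Fix a time $\theta\in[t,2t]$ and a count vector $N$. Write $B=B_{\theta,T}(N)$ and $D=\operatorname{tr}\psi(B)$.

**A variational formula.** We have $\psi(x)=\max_{0<g\le2}\{(1-g)x+\ln g\}$. Hadamard's inequality in an eigenbasis of $B$ then gives
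$$\operatorname{tr}\psi(B)=\max_{0\prec G\preceq2I}\big\{\operatorname{tr}\big((I-G)B\big)+\ln\det G\big\}.\tag{8}$$
From now on, $G$ is the maximizer obtained by applying $x\mapsto\min\{1/x,2\}$ to $B$. It satisfies $\psi'(B)=I-G$. Moreover,
$$\operatorname{tr}\big((G-I)^2\big)\le8D,\qquad G-I\preceq\frac{2\theta}TI.\tag{9}$$
The first bound holds eigenvalue by eigenvalue. Indeed, $\psi(x)\ge\frac12(1-1/x)^2$ for $x\ge1$, while $\psi(x)\ge\frac12(1-x)^2\geq\frac18(1/x-1)^2$ on $[\frac12,1]$, and $\psi(x)\ge\frac18$ for $x\le\frac12$. The second follows from $G\preceq2I$ when $\theta\ge T/2$, and from $B\succeq(1-\theta/T)I$ otherwise.

Put $\delta_i=u_i^\top(G-I)u_i/T$ and $y_i=\|(G-I)u_i\|\le1$. Then
$$\partial_\theta\Phi_{\theta,T}(N)=\frac1T\operatorname{tr}\big((I-G)H\big)=-\sum_il_i\delta_i,\qquad\sum_il_iy_i^2=\operatorname{tr}\big(H(G-I)^2\big)\le8D.\tag{10}$$

**One arrival.** A new copy of row $i$ changes $B$ to $B'=B+\epsilon u_iu_i^\top$. Let $P$ project onto the eigenvectors of $B$ with eigenvalue at least $\frac12$. Set $v=Pu_i$, $\gamma_1=v^\top Gv$ and $\gamma_2=2\|u_i-v\|^2$. Since $G=2I$ on the kernel of $P$, we have $\gamma_1+\gamma_2=u_i^\top Gu_i$ and $\gamma_2\le2y_i^2$.

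The matrix $G'=(G^{-1}+\epsilon vv^\top)^{-1}$ is feasible in (8) and commutes with $P$. It inverts $PB'P$ on the range of $P$ and equals $2I$ on the kernel. Therefore
$$\operatorname{tr}(G'B')=\operatorname{tr}(GB)+\epsilon\gamma_2,\qquad\ln\det G'=\ln\det G-\ln(1+\epsilon\gamma_1).$$
By (8), $\operatorname{tr}\psi(B')\ge D+\epsilon-\epsilon\gamma_2-\ln(1+\epsilon\gamma_1)$. Using $\epsilon/(1+\epsilon)=1/T$, the jump in $\Phi$ is at most
$$\ln\frac{1+\epsilon\gamma_1}{1+\epsilon}+\epsilon\gamma_2\le\frac{\gamma_1-1}T+\frac{\gamma_2}{T-1}\le\delta_i+\frac{3y_i^2}{T^2}=:\Delta_i.$$
Here $|\Delta_i|\le2y_i/T$. Also, by (9), $\lambda\Delta_i\le\lambda(4t+3)/T^2\le5\eta/t\le1$.

**The exponential moment.** By (10) and the bound $e^x\le1+x+x^2$ for $x\le1$,
$$\lambda\,\partial_\theta\Phi+\sum_il_i\big(e^{\lambda\Delta_i}-1\big)\le\frac{3\lambda+4\lambda^2}{T^2}\sum_il_iy_i^2\le\frac{56\lambda^2}{T^2}D.$$
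Let $\varphi(\theta)=\mathbb E\big[e^{\lambda\Phi_{\theta,T}(N_\theta)}\mathbf 1_{[|N_\theta|\le6ts]}\big]$. This is a finite sum over states, and an arrival can only decrease the indicator. On these states $D\le6ts/T^2-\Phi$. Since $-xe^x\le1$ for all real $x$, the forward equation gives
$$\varphi'(\theta)\le\frac{336\lambda^2ts}{T^4}\,\varphi(\theta)+\frac{56\lambda}{T^2}.$$
We have $\varphi(t)\le e^{\eta\kappa s/t^2}$ and $56\lambda t/T^2\le12$. Gronwall's inequality therefore yields
$$\varphi(2t)\le13\exp\big((336\eta^2+\eta\kappa)\,s/t^2\big).$$
Markov's inequality at level $e^{\eta\kappa's/t^2}$ completes the proof. ∎

## Appendix B. Proof of Lemma 10

We drop the subscripts $\beta$ and $r$. Let $V_a$ be the sum of $w_iN_i$ over the rows of the block with direction $v_a$. Put $\xi_a=V_a-1$, $\|\xi\|=\max_a|\xi_a|$ and $M=\sum_aV_av_av_a^\top$.

The $\xi_a$ are independent, with mean zero and variance $\tau_a\le w$, and they are centered Poisson sums with weights at most $w$. Bernstein's inequality gives $\Pr(|\xi_a|\geq x)\le2\exp(-x^2/(2w(1+x/3)))$. Hence, for $w\le1$ and fixed $k$,
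$$\Pr(\|\xi\|\geq x)\le8e^{-x^2/(3w)}\quad(0\leq x\le1),\qquad\mathbb E\|\xi\|^k=O(w^{k/2}).\tag{11}$$

**Part (a).** The function $\chi_a(M)=\sup_z(2z^\top v_a-z^\top Mz)$ is convex in $M$. It equals $v_a^\top M^+v_a$ when $v_a$ is in the range of $M$. When $M$ is invertible, the marginal probability of row $i_\beta$ is its leverage score $wN_{i_\beta}\chi_1(M)$, and otherwise $U=0$. The Poisson identity $\mathbb E[N\phi(N)]=\mathbb E[N]\,\mathbb E[\phi(N+1)]$ now gives
$$\mathbb EU\le2\,\mathbb E\chi_1(M+wv_1v_1^\top).\tag{12}$$

Keep each sampled copy of row $i$ with probability $w_i/w$, and give the survivors weight $w$. Call the resulting totals $V'_a$ and the resulting matrix $M'$. Then $\mathbb E[M'\mid N]=M$, and the variables $V'_a/w$ are i.i.d. $\mathrm{Poisson}(1/w)$. Jensen's inequality, rotational symmetry and the Poisson identity give
$$\mathbb EU\le\frac12\sum_a\mathbb E\chi_a(M'+wv_av_a^\top)=\frac12\,\mathbb E\sum_aV_a'\,v_a^\top M'^+v_a=\frac12\,\mathbb E\operatorname{rank}M'.$$
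This is at most $\Pr(M'\ne0)=1-e^{-4/w}$.

**Part (b).** Write $M+wv_1v_1^\top=2(I+E)$, where $2E=\sum_a\xi_av_av_a^\top+wv_1v_1^\top$. When $\|\xi\|\le\frac12$ and $w\le\frac12$, we have $\|E\|\le\frac34$, so $(I+E)^{-1}=I-E+E^2+O(\|E\|^3)$. The complementary event contributes an amount exponentially small in $1/w$, by (11), the Cauchy–Schwarz inequality and $\chi_1(M+wv_1v_1^\top)\le1/w$. So (12) gives
$$\mathbb EU\le1-\frac w2+\frac14\Big(\tau_1+\frac{\tau_3+\tau_4}2\Big)+O(w^{3/2}).$$
In an unbalanced block this is at most $1-w/80+O(w^{3/2})$, which proves (b) for small $w_0$.

**Part (c).** When $Z=\det M>0$, we have $Y=Q/Z$, where
$$Z=V_1V_2+V_3V_4+\tfrac12(V_1+V_2)(V_3+V_4),\qquad Q=V_1V_2+V_3V_4-\tfrac12(V_1+V_2)(V_3+V_4).$$
Substitute $V_a=1+\xi_a$ and put $\Sigma=\sum_a\xi_a$. The constant and linear terms of $Q$ cancel, and $Z=4+2\Sigma+W$, where
$$Q=\xi_1\xi_2+\xi_3\xi_4-\tfrac12(\xi_1+\xi_2)(\xi_3+\xi_4),\qquad W=\xi_1\xi_2+\xi_3\xi_4+\tfrac12(\xi_1+\xi_2)(\xi_3+\xi_4).$$
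We have $Z\ge1$ when $\|\xi\|\le\frac12$, and $|Y|\le1$ always. Hence, for all $\xi$,
$$|Y|\le4\|\xi\|^2,\qquad Y=\frac Q4\Big(1-\frac\Sigma2+\frac{\Sigma^2-W}4\Big)+O(\|\xi\|^5).\tag{13}$$
By independence, $\mathbb EQ=\mathbb E[Q\Sigma]=0$, and
$$\mathbb EY=\frac1{16}\Big(\tau_1\tau_2+\tau_3\tau_4-\frac34(\tau_1+\tau_2)(\tau_3+\tau_4)\Big)+O(w^{5/2}).$$
In a balanced block, the bracket is at most $w\tau_2+w^2-1.35w(0.9w+\tau_2)\le-w^2/5$. So $\mathbb EY\le-w^2/100$ when $w_0$ is small.

If $|\lambda Y|\le\frac12$, then $|1+\lambda Y|=\sqrt{(1+xY)^2+y^2Y^2}\le1+xY+y^2Y^2$. Otherwise $|1+\lambda Y|\le1+xY+2|\lambda|$. Combining this with (11) and (13),
$$\mathbb E|1+\lambda Y|\le1-\frac{xw^2}{100}+Cy^2w^2+16|\lambda|\exp\Big(-\frac1{24|\lambda|w}\Big).$$
Choose $c_0\le\min\{\frac1{96},\frac1{400C}\}$ and $w_0\le\frac1{400}$. The third term is then at most $xw^2/400$. The fourth is at most $16|\lambda|w^4\le w^3\le xw^2/400$. ∎

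## Appendix C. Proof of Lemma 11

We re-expand and truncate a power series along a chain of discs, a classical device in numerical analytic continuation (Henrici, 1966). The parabola $y^2=c_0x$ leaves room for steps of order $\sqrt x$, so $\log q$ steps reach $x\approx\log^2q$.

**Construction.** Let $\varepsilon=c_0/500000$ and $i_0=\lceil\sqrt{2/\varepsilon}\,\rceil\ge1000$, and put $m_0=\max\{2^{i_0},1/w_0\}$. For $i\ge i_0$, let $D_i\subset D_i^+$ be the closed discs with center $\zeta_i=\varepsilon i^2$ and radii $\varepsilon i$ and $500\varepsilon i$. On $D_i^+$ we have
$$x\ge\varepsilon i^2/2\ge1,\qquad y^2\le c_0\varepsilon i^2/2,\qquad|\lambda|\le2\varepsilon i^2\le c_02^{i/2}.$$
Thus $D_i^+\subseteq\mathcal P_m$ whenever $2^i\le m$. Also, every point of $D_{i+1}$ is within $5\varepsilon i$ of $\zeta_i$.

Let $\theta_i=\gamma q\,i^2/4^i$ with $\gamma=\varepsilon/51200$, so that $\theta_{i+1}\le\theta_i/2$. Let $i_1$ be the first $i\ge i_0$ with $\theta_i<1$. Then $2^{i_1}>i_1\sqrt{\gamma q}$, which for large $q$ implies
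$$2^{i_1}\ge c\sqrt q\,\ln q.\tag{14}$$
For $i_0\le i<i_1$, let $\mathcal T_ig$ consist of the first $k_i=\lceil\theta_i\rceil\le2\theta_i$ terms of the Taylor expansion of $g$ at $\zeta_i$. Define
$$\Lambda_{i_1}g=g(\zeta_{i_1}),\qquad\Lambda_i=\Lambda_{i+1}\circ\mathcal T_i,\qquad\Lambda=\Lambda_{i_0}.$$
The functional $\Lambda$ has real coefficients and preserves constants.

**Part (a).** Write $\|g\|_D$ for the supremum of $\|g\|$ on $D$. Cauchy's estimates give
$$\|\mathcal T_ig\|_{D_{i+1}}\le5^{k_i}\|g\|_{D_i},\qquad\|g-\mathcal T_ig\|_{D_{i+1}}\le2\cdot100^{-k_i}\|g\|_{D_i^+}.$$
Iterating the first bound, and using $k_i+\dots+k_{i_1-1}\le4\theta_i$, we get
$$\|\Lambda_ig\|\le5^{4\theta_i}\|g\|_{D_i}.\tag{15}$$
Taking $i=i_0$ proves (a).

**Part (b).** Apply (15) at level $i+1$ to $g-\mathcal T_ig$. Since $5^{4\theta_{i+1}}\le25^{\theta_i}$,
$$\|\Lambda_ig-\Lambda_{i+1}g\|\le2\cdot4^{-\theta_i}\|g\|_{D_i^+}.$$
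Let $j=\min\{i_1,\lfloor\log_2m\rfloor\}$. For $i\le j$ we have $D_i^+\subseteq\mathcal P_m$, so $\|g\|_{D_i^+}\le1$. Hence
$$\|\Lambda g\|\le\|\Lambda_jg\|+2\sum_{i_0\le i<j}4^{-\theta_i}.$$

If $j=i_1$, the right side is at most $1+2\sum_{h\ge0}4^{-2^h}\le2\le2m/2^{i_1}$.

If $j<i_1$, then $m<2^{j+1}$ and $\theta_j\ge2^{i_1-1-j}\ge1$. The hypothesis on $g$ gives
$$\|g\|_{D_j}\le\exp\Big(-\frac{q\,\varepsilon j^2/2}{800\cdot4^{j+1}}\Big)=e^{-8\theta_j}.$$
By (15),
$$\|\Lambda g\|\le5^{4\theta_j}e^{-8\theta_j}+2\sum_{h\ge1}4^{-2^h\theta_j}\le2e^{-\theta_j}\le\frac2{\theta_j}\le\frac{4m}{2^{i_1}}.$$

In both cases, (14) proves (b). ∎
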